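\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Hybrid Subspace Levenberg--Marquardt Algorithm with Optimal
Dimension-Free Convergence Order for Large-Residual Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang and Lewis proved that their hybrid subspace Levenberg--Marquardt (HSLM)
algorithm converges superlinearly if the minimizer is nondegenerate, the
Gauss--Newton matrix equals the Hessian there, and several properties of the
iterates are assumed. Models with redundant parameters fitted to noisy data
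typically violate the first two conditions. We give a variant of HSLM that uses
only first derivatives, converges globally, and is Q-superlinear under a local
error bound. The residual may be large, the minimizers need not be isolated, and
nothing is assumed about the iterates except that they accumulate at such a
minimizer. Eventually each iteration evaluates the residual and the Jacobian at
a single point. The R-order is at least the positive root $\tau_q$ of
$\tau^{q+1}=\tau^q+1$, where $q$ is the largest rank of the Hessian of an
individual residual. This order does not depend on the number of parameters or
residuals, and the algorithm is told neither these ranks nor the corresponding
subspaces. We also prove that it is exactly optimal: for every $q\ge1$ and every
dimension $n>q$, no deterministic method based on residual and Jacobian
evaluations can guarantee a higher order. For feedforward neural networks, $q$
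is at most twice the number of hidden neurons.
\end{abstract}

\section{Introduction}
The Levenberg--Marquardt (LM) algorithm solves nonlinear least-squares problems
with first derivatives only, and subspace variants reduce the cost of its linear
algebra \cite{Yuan,BMM}. The HSLM algorithm of Hoang and Lewis \cite{HL} builds
its subspace from gradient, memory, Krylov and random directions and tests how
much of the gradient the subspace contains. They prove that
$\liminf\|\nabla F(x_k)\|=0$ when the reduced matrices are uniformly bounded and
uniformly positive definite. Their superlinear convergence theorem also requires
a positive definite Hessian that coincides with the Gauss--Newton matrix at the
solution. It further assumes that the iterates converge, unit steps are
accepted, the damping vanishes, and the subspaces become invariant under the
Gauss--Newton matrix. No order of convergence is obtained.

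Some of these restrictions have been removed for other methods. At zero
residual, LM converges quadratically under a local error bound \cite{YF}, and
this is compatible with inexact solves and global complexity bounds \cite{MOT}.
At nonzero residual, error-bound analyses of LM require the neglected curvature
to be small and in general give linear rates \cite{BGS,BDK}. Newton-type methods
are superlinear at nonisolated minimizers, but they use second derivatives
\cite{RB1,RB2}. The neglected curvature can instead be estimated by secant
updates, either residual by residual \cite{BD} or in aggregate \cite{DGW}. Such
structured updates \cite{DMT}, and the partitioned updates of Griewank and Toint
\cite{GT}, are Q-superlinear at nondegenerate minimizers.

The known orders of secant methods deteriorate with the dimension $n$. The
sequential secant method has R-order $\tau_n$, the positive root of
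$\tau^{n+1}=\tau^n+1$, if its steps stay uniformly linearly independent
\cite{OR}. Polak \cite{Polak} obtains this order with an additional evaluation
per iteration. Griewank, Schlenkrich and Walther \cite{GSW} obtain it with
adjoint products, which for the equation $\nabla F=0$ are second derivatives.
When a sparsity pattern is known, Li \cite{Li} replaces $n$ by the number of
column groups. These are the closest results to ours, and all of them concern
nonsingular solutions. The Hessian of a least-squares objective, however, is
often dense, singular and of large rank, even when the Hessian of every single
residual has small rank.

In this work we show that the rank $q$ of the individual residual Hessians
determines the attainable order. We add to HSLM a low-rank estimate of each of
them, computed from the most recent Jacobians, and we displace each iterate
slightly so that the next step is informative for all residuals at once. The
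resulting algorithm needs $O(\epsilon^{-2})$ iterations to reach
$\|\nabla F\|\le\epsilon$ (Theorem~\ref{thm:global}). Under a local error bound
it converges Q-superlinearly with R-order $\tau_q$ per Jacobian evaluation,
whatever the size of the residual (Theorem~\ref{thm:local}). No deterministic
method has a higher order, even if it is told the subspace on which each
residual depends (Theorem~\ref{thm:lower}).

\section{Background and notation}\label{sec:background}
Let $r=(r^{(1)},\dots,r^{(m)}):\R^n\to\R^m$ have Jacobian $J$, and consider
\[
\min_{x\in\R^n}F(x):=\tfrac12\|r(x)\|^2,\qquad g(x):=\nabla F(x)=J(x)^\top r(x).
\]
We write $J_k=J(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean or spectral,
$\sigma_j$ is the $j$th largest singular value, and $\dagger$ denotes the
pseudoinverse. An \emph{evaluation} returns $r$ and $J$ at one point.

Fix a partition of $\{1,\dots,m\}$ into blocks $I_1,\dots,I_N$. For twice
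differentiable $r$,
\begin{equation}\label{eq:split}
\nabla^2F(x)=J(x)^\top J(x)+\sum_{b=1}^NS^b(x),\qquad
S^b(x):=\sum_{i\in I_b}r^{(i)}(x)\nabla^2r^{(i)}(x).
\end{equation}
At a minimizer $x^\star$ we put
\[
G:=\nabla^2F(x^\star),\qquad d:=\rank G,\qquad q:=\max_b\,\rank S^b(x^\star).
\]
Our main choice is one block per residual, for which
$q\le\max_i\rank\nabla^2r^{(i)}(x^\star)$. With a single block, $q$ is the rank
of the whole term that Gauss--Newton neglects, and the local theorem of
\cite{HL} assumes $q=0$.

Let $\tau_q$ be the positive root of $\tau^{q+1}=\tau^q+1$. These numbers
decrease with $q$, starting from $\tau_0=2$, $\tau_1=(1+\sqrt5)/2$ and
$\tau_2\approx1.466$. A bound $\|x_k-x^\star\|\le\exp(-c\tau^k)$ with $c>0$
implies R-order at least $\tau$.

When $q>0$, HSLM has to be modified to become superlinear. For
$r(x)=(x,\,1-x^2/4)$ on $\R$, the minimizer $0$ is nondegenerate and the
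Gauss--Newton step is exactly $-x/2$. Damping and backtracking only shorten this
step, so HSLM satisfies $|x_{k+1}|\ge|x_k|/2$.

\section{Residual-Curvature Hybrid Subspace Levenberg--Marquardt Algorithm}
Each iteration first tries a subspace step for a model that includes estimates
of the matrices $S^b$. If the trial fails, it takes an ordinary HSLM step. All
tolerances are expressed through
\[
\Lambda_k:=\exp(\lambda\sqrt k),\qquad\lambda>0\text{ arbitrary}.
\]
This factor eventually exceeds every constant and every power of $k$, but it is
negligible against linear convergence.

\subsection{Probe directions}
The iterate is stored as
\[
x_k=z_k+\delta_ku_k,
\]
with a center $z_k$, an offset $\delta_k\ge0$ and a unit probe $u_k$. The center
is not evaluated separately. Near a solution the offset will be slightly larger
than the error of the center, so that $x_k-x_{k+1}$ is almost parallel to $u_k$.
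The offset thus does the work of the additional evaluation in \cite{Polak,Li},
much like a dither signal in system identification. We allow two choices:
\begin{itemize}
\item[(D)] $u_k$ is the normalization of $(1,k,k^2,\dots,k^{n-1})^\top$;
\item[(R)] $u_k$ is uniform on the unit sphere and independent of everything
computed before it is first used.
\end{itemize}

\subsection{Residual-curvature model}
Every iteration $j$ supplies a second point $x_j'\ne x_j$, specified in
Section~\ref{sec:accept}. It defines the vectors
\begin{equation}\label{eq:pairs}
w_j:=\frac{x_j-x_j'}{\|x_j-x_j'\|},\qquad
y_j^b:=\sum_{i\in I_b}r^{(i)}(x_j)\,
\frac{\nabla r^{(i)}(x_j)-\nabla r^{(i)}(x_j')}{\|x_j-x_j'\|},
\end{equation}
which are blockwise versions of the structured secant pairs of \cite{DGW}. Fix a
memory limit $q_{\max}\le n$. At iteration $k$, let $\ell_k^b$ be the largest
$\ell$ with $1\le\ell\le\min\{k,q_{\max}\}$ such that
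\begin{equation}\label{eq:ranktest}
\sigma_\ell\big([y^b_{k-\ell},\dots,y^b_{k-1}]\big)\ge\Lambda_k^{-1}.
\end{equation}
If there is none, set $\ell_k^b=0$ and $S_k^b=0$. Otherwise take $\ell=\ell_k^b$,
$W=[w_{k-\ell},\dots,w_{k-1}]$ and $Y=[y^b_{k-\ell},\dots,y^b_{k-1}]$, and form
the Nystr\"om-type approximation (see \cite{HMT})
\[
S_k^b:=Y\Big(\tfrac12(W^\top Y+Y^\top W)\Big)^{\dagger}Y^\top .
\]
With $q_k:=\max_b\ell_k^b$, the model Hessian, the model gradient at the center
and the damping parameter are
\begin{equation}\label{eq:model}
G_k:=J_k^\top J_k+\sum_bS_k^b,\qquad
\hat g_k:=g_k-\delta_kG_ku_k,\qquad
\mu_k:=\Lambda_k^4\|g_{k-q_k}\|.
\end{equation}

\subsection{Reduced system and adequacy monitor}
Start from any orthonormal basis $V_k$ that passes the gradient test of
\cite{HL},
\begin{equation}\label{eq:eta}
\|V_k^\top g_k\|^2\ge\eta_{\min}\|g_k\|^2,\qquad\eta_{\min}\in(0,1].
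\end{equation}
The normalized gradient alone is enough. Let $s_k$ minimize
$\|\hat g_k+(G_k+\mu_kI)s\|$ over the range of $V_k$, with least norm in case of
ties. We call the subspace adequate if
\begin{equation}\label{eq:monitor}
\|\hat g_k+(G_k+\mu_kI)s_k\|\le\tfrac14\mu_k\|s_k\|,
\end{equation}
a relative residual test of the kind used in \cite{MOT}. While
\eqref{eq:monitor} fails, add the next of the Krylov vectors
$\hat g_k,G_k\hat g_k,\dots,G_k^{p-1}\hat g_k$ to the subspace and recompute
$s_k$. Here $p$ is a prescribed limit. Enrichment preserves \eqref{eq:eta}.

\subsection{Step acceptance and curvature updates}\label{sec:accept}
Define the trial offset, the trial point and a radius by
\[
\delta_k^+:=\Lambda_k^3\mu_k\|g_k\|,\qquad
x_k^+:=z_k+s_k+\delta_k^+u_{k+1},\qquad
\Delta_k:=\min\{\Lambda_k\|g_k\|,\|g_k\|^{1/2}\}.
\]
The trial point is evaluated only if \eqref{eq:monitor} holds and
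\begin{equation}\label{eq:length}
\delta_k+\|s_k\|+\delta_k^+\le\Delta_k .
\end{equation}
It is then accepted if
\begin{equation}\label{eq:accept}
F(x_k^+)\le F(x_k)\qquad\text{and}\qquad\|g(x_k^+)\|\le\tfrac12\|g_k\|.
\end{equation}

In all other cases we take a \emph{safeguard step}. Let $B_k$ be the reduced,
spectrally damped Gauss--Newton matrix of \cite{HL} in the basis $V_k$, with any
damping rule and with its eigenvalues projected onto a fixed interval
$[m_B,M_B]\subset(0,\infty)$. We use only that $m_BI\preceq B_k\preceq M_BI$. Set
$\bar s_k=-V_kB_k^{-1}V_k^\top g_k$ and $x_{k+1}=x_k+t_k\bar s_k$, where $t_k$ is
the first of $1,\beta,\beta^2,\dots$ that satisfies
\begin{equation}\label{eq:armijo}
F(x_k+t\bar s_k)\le F(x_k)+\alpha t\,g_k^\top\bar s_k,\qquad\alpha,\beta\in(0,1).
\end{equation}

Finally, take $x_k'=x_{k+1}$ if the resulting $w_k$ satisfies
\begin{equation}\label{eq:aligned}
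\|w_k-u_k\|\le\Lambda_k^{-1}.
\end{equation}
Otherwise take $x_k'=x_k-\Delta_ku_k$, at the price of one more evaluation. Thus
\eqref{eq:aligned} holds for every $k$.

\subsection{Pseudocode}
\begin{algorithm}[H]
\caption{Residual-curvature HSLM}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, the blocks, probe rule (D) or (R), and
$\lambda,p,q_{\max},\eta_{\min},\alpha,\beta,m_B,M_B$. Set $\delta_0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Stop if $g_k=0$. Set $z_k=x_k-\delta_ku_k$ and form the model
\eqref{eq:model}.
\STATE Choose $V_k$ satisfying \eqref{eq:eta}. Enrich it until
\eqref{eq:monitor} holds or $p$ Krylov vectors have been used.
\IF{\eqref{eq:monitor}, \eqref{eq:length} and \eqref{eq:accept} hold}
\STATE Set $x_{k+1}=x_k^+$ and $\delta_{k+1}=\delta_k^+$.
\ELSE
\STATE Take the safeguard step and set $\delta_{k+1}=0$.
\ENDIF
\STATE Choose $x_k'$ and store the vectors \eqref{eq:pairs}.
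\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
The global analysis uses only the acceptance test and the safeguard. The local
analysis begins with the linear rate that these two provide. That rate suffices
to identify the ranks and make the model accurate, after which every trial point
is accepted. The last subsection proves the matching lower bound.

\subsection{Global Convergence}
Since $F\ge0$, we need only the smoothness assumption of \cite{HL}.

\begin{assumption}[Smoothness on the level set]\label{ass:global}
The residual is continuously differentiable, and $\|g(x)-g(y)\|\le L_1\|x-y\|$
for some $L_1>0$ and all $x,y\in\mathcal L:=\{x:F(x)\le F(x_0)\}$.
\end{assumption}

The first lemma is the usual Armijo estimate, as in \cite{HL}.

\begin{lemma}[Decrease in a safeguard step]\label{lem:safe}
Under Assumption~\ref{ass:global}, a safeguard step from $x_k\in\mathcal L$ has
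$t_k\ge t_{\min}:=\min\{1,2\beta(1-\alpha)m_B/L_1\}$. With
$c_0:=\alpha t_{\min}\eta_{\min}/M_B$,
\[
\|x_{k+1}-x_k\|\le\|g_k\|/m_B,\qquad F(x_{k+1})\le F(x_k)-c_0\|g_k\|^2 .
\]
\end{lemma}
\begin{proof}
The bounds on $B_k$ and \eqref{eq:eta} give
\[
\|\bar s_k\|\le\|g_k\|/m_B,\qquad
-g_k^\top\bar s_k\ge\max\{m_B\|\bar s_k\|^2,\ \eta_{\min}\|g_k\|^2/M_B\}.
\]
Let $\hat t\in(0,\infty]$ be the first $t>0$ with $F(x_k+t\bar s_k)=F(x_k)$. Up
to $\hat t$ the ray lies in $\mathcal L$, so
\[
F(x_k+t\bar s_k)\le F(x_k)+t\,g_k^\top\bar s_k+\tfrac12L_1t^2\|\bar s_k\|^2 .
\]
This forces $\hat t\ge2m_B/L_1$ and yields \eqref{eq:armijo} for all
$t\le2(1-\alpha)m_B/L_1$. The claims follow.
\end{proof}

Every other step halves the gradient without increasing $F$. Together these
facts make the gradients square summable.

\begin{theorem}[Global convergence and complexity]\label{thm:global}
Under Assumption~\ref{ass:global}, the iterates of Algorithm~\ref{alg:main}
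satisfy
\[
\sum_k\|g_k\|^2\le C_0:=\frac43\Big(\|g_0\|^2+
\Big(1+\frac{L_1}{m_B}\Big)^2\frac{F(x_0)}{c_0}\Big).
\]
Hence the algorithm stops at a stationary point or $g_k\to0$, and at most
$C_0\epsilon^{-2}$ iterates have $\|g_k\|>\epsilon$. Each iteration uses a
bounded number of evaluations.
\end{theorem}
\begin{proof}
The objective never increases, so all iterates lie in $\mathcal L$. By
Lemma~\ref{lem:safe}, the sum of $\|g_k\|^2$ over the safeguard iterations is at
most $F(x_0)/c_0$, and at those iterations
$\|g_{k+1}\|\le(1+L_1/m_B)\|g_k\|$. At the others,
$\|g_{k+1}\|^2\le\|g_k\|^2/4$. Every partial sum $T$ of the series therefore
satisfies
\[
T\le\|g_0\|^2+T/4+(1+L_1/m_B)^2F(x_0)/c_0 .
\]
The last claim follows from $t_k\ge t_{\min}$.
\end{proof}

\subsection{Local Convergence}
We replace positive definiteness of the Hessian by an error bound. For $C^2$
objectives this is equivalent to the local Polyak--\L{}ojasiewicz inequality and
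to the Morse--Bott property \cite{RB1}, although we do not use these
equivalences.

\begin{assumption}[Error bound and Lipschitz curvature]\label{ass:local}
The residual is twice continuously differentiable, $x^\star$ is a local
minimizer of $F$, and each $S^b$ is Lipschitz near $x^\star$. There is
$\kappa>0$ such that, for all $x$ near $x^\star$,
\[
\dist(x,X^\star)\le\kappa\|g(x)\|,\qquad
X^\star:=\{x:g(x)=0,\ F(x)=F(x^\star)\}.
\]
\end{assumption}

By \eqref{eq:split}, $\nabla^2F$ is then Lipschitz near $x^\star$. In the lemmas
below, both assumptions hold and $x^\star$ is an accumulation point of an
infinite sequence of iterates. The letters $c,C$ denote positive constants that
may change from line to line. They may depend on the problem and on the run, but
not on the iteration index. We first show that the whole sequence converges.

\begin{lemma}[Capture and linear convergence]\label{lem:capture}
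We have $x_k\to x^\star$ and $d\ge1$. There is $\theta\in(0,1)$ such that, for
all large $k$ and all $j\ge k$,
\begin{equation}\label{eq:linear}
\|g_j\|\le C\theta^{j-k}\|g_k\|,\qquad
\|x_k-x^\star\|+\|x_k-x_k'\|\le C\Lambda_k\|g_k\|.
\end{equation}
\end{lemma}
\begin{proof}
Put $f=F-F(x^\star)$, and let $L>0$ bound $\|\nabla^2F\|$ near $x^\star$. For
$x$ near $x^\star$ we have $0\le f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L)$. Expansion
at a nearest point of $X^\star$ gives $f(x)\le\frac L2\dist(x,X^\star)^2$. So
there are $c_1,c_2>0$ and a ball $\mathcal U$ about $x^\star$ on which
$\|g\|\le1$ and
\begin{equation}\label{eq:PL}
c_1\|g(x)\|^2\le f(x)\le c_2\|g(x)\|^2 .
\end{equation}

Fix $l$ with $4^{-l}c_2/c_1\le1/2$, and suppose
$x_k,\dots,x_{k+l}\in\mathcal U$. If one of these $l$ steps is a safeguard step,
then $f(x_{k+l})\le(1-c_0/c_2)f(x_k)$ by Lemma~\ref{lem:safe} and monotonicity.
Otherwise the gradient is halved $l$ times, and \eqref{eq:PL} gives
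$f(x_{k+l})\le f(x_k)/2$. Using \eqref{eq:PL} again, we obtain the first bound
in \eqref{eq:linear} whenever $x_k,\dots,x_j\in\mathcal U$.

For $x_j\in\mathcal U$ we have $\|g_j\|\le\Delta_j$, so both kinds of step
satisfy $\|x_{j+1}-x_j\|\le C\Delta_j\le C\|g_j\|^{1/2}$. The path from $x_k$ up
to and including a first exit from $\mathcal U$ thus has length at most
$C\|g_k\|^{1/2}$. If $x_k$ is close enough to $x^\star$, no exit occurs. The path
then has finite length and converges to its accumulation point $x^\star$. Since
$\Lambda_{k+i}\le\Lambda_k\Lambda_i$,
\[
\sum_{j\ge k}\Delta_j\le C\Lambda_k\|g_k\|\sum_{i\ge0}\Lambda_i\theta^i
\le C\Lambda_k\|g_k\|,
\]
which proves the second bound.

If $d=0$, then $\|g(x)\|\le o(1)\dist(x,X^\star)\le o(1)\|g(x)\|$ as
$x\to x^\star$. So $g$ would vanish near $x^\star$, and the algorithm would have
stopped.
\end{proof}

From now on we use without comment that, for every fixed $C$ and $j$,
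\[
k^C=o(\Lambda_k),\qquad\Lambda_k^C\|g_{k-j}\|\to0,\qquad
\Lambda_k/\Lambda_{k-j}\to1 .
\]
The next lemma, proved in Appendix~\ref{app:probes}, says that consecutive
probes detect every relevant subspace, with a loss that is only polynomial
in~$k$. Under rule (R), it and all its consequences hold outside one null event,
which does not depend on $x^\star$.

\begin{lemma}[Nondegeneracy of the probes]\label{lem:probes}
Let $M$ be one of $\nabla^2F,S^1,\dots,S^N$, and let
$1\le j\le\rank M(x^\star)$. For all large $k$,
\[
\sigma_j\big(M(x^\star)[u_{k-j},\dots,u_{k-1}]\big)\ge k^{-C}.
\]
\end{lemma}

A symmetric matrix of rank $j$ is determined by its action on $j$ such vectors.
The model therefore needs no information that is more than $q$ iterations old.

\begin{lemma}[Rank identification and model accuracy]\label{lem:model}
Put $\varepsilon_k:=\Lambda_k^2\|g_{k-q}\|$. For all large $k$ we have
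$\ell_k^b=\rank S^b(x^\star)$ for every $b$. Hence $q_k=q$ and
$\mu_k=\Lambda_k^2\varepsilon_k$. Moreover, $\|G_k-G\|\le\varepsilon_k$, and
\begin{equation}\label{eq:taylor}
\|g(x)-g(x')-G_k(x-x')\|\le C\varepsilon_k\|x-x'\|
\end{equation}
for all $x,x'$ within distance $\varepsilon_k$ of $x^\star$.
\end{lemma}
\begin{proof}
Fix $b$, and write $S=S^b(x^\star)$ and $\ell=\rank S$. With
$x(t)=x_j'+t(x_j-x_j')$,
\[
y_j^b=\int_0^1\Big(S^b(x(t))+\sum_{i\in I_b}
\big(r^{(i)}(x_j)-r^{(i)}(x(t))\big)\nabla^2r^{(i)}(x(t))\Big)w_j\,dt .
\]
By \eqref{eq:linear},
\begin{equation}\label{eq:pairerror}
\|y_j^b-Sw_j\|\le C\Lambda_j\|g_j\|.
\end{equation}
Each matrix in \eqref{eq:ranktest} is thus within $o(\Lambda_k^{-1})$ of a
matrix of rank at most $\ell$. So $\ell_k^b\le\ell$ for large $k$, and
$S_k^b=S=0$ if $\ell=0$.

Suppose $\ell\ge1$, and let $W,Y$ contain the last $\ell$ pairs.
Lemma~\ref{lem:probes} and \eqref{eq:aligned} give $\sigma_\ell(SW)\ge k^{-C}$.
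From \eqref{eq:pairerror} and \eqref{eq:linear},
\begin{equation}\label{eq:Yerror}
\|Y-SW\|\le C\Lambda_k\|g_{k-q}\|.
\end{equation}
Hence $\sigma_\ell(Y)\ge\Lambda_k^{-1}$ and $\ell_k^b=\ell$.

Write $S=UDU^\top$, where $U$ has $\ell$ orthonormal columns and $D$ is
invertible. The square matrix $U^\top W$ has
$\sigma_\ell(U^\top W)\ge\sigma_\ell(SW)/\|S\|$. It follows that
\[
\|(W^\top SW)^{-1}\|\le k^C,\qquad SW(W^\top SW)^{-1}(SW)^\top=S .
\]
The matrices $W$ and $Y$ are bounded, and the right side of \eqref{eq:Yerror}
decays faster than any power of $k$. So $\frac12(W^\top Y+Y^\top W)$ is
invertible, and its inverse differs from $(W^\top SW)^{-1}$ by at most
$k^C\|Y-SW\|$. Consequently
$\|S_k^b-S\|\le k^C\Lambda_k\|g_{k-q}\|=o(\varepsilon_k)$.

We also have
$\|J_k^\top J_k-J(x^\star)^\top J(x^\star)\|\le C\Lambda_k\|g_k\|
=o(\varepsilon_k)$. Summing over the blocks gives $\|G_k-G\|\le\varepsilon_k$.
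Then \eqref{eq:taylor} follows from the Lipschitz continuity of $\nabla^2F$.
\end{proof}

Since $\Lambda_k\|g_k\|=o(\varepsilon_k)$, the estimate \eqref{eq:taylor} applies
to all points within $O(\Lambda_k\|g_k\|)$ of $x_k$. The damping dominates the
model error, so all but $d$ eigenvalues of the damped matrix form a tight
cluster. This bounds the size of the subspace.

\begin{lemma}[Termination of the enrichment]\label{lem:krylov}
Let $p>d$. For all large $k$, the matrix $A_k:=G_k+\mu_kI$ satisfies
$A_k\succeq\frac34\mu_kI$, the test \eqref{eq:monitor} is passed after at most
$d+1$ Krylov vectors, and $\|s_k\|\le\frac32\|A_k^{-1}\hat g_k\|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:model} and $G\succeq0$, the matrix $A_k$ has $d$ eigenvalues
$a_1,\dots,a_d\ge c$, and the others lie in
$[\mu_k-\varepsilon_k,\mu_k+\varepsilon_k]$. As $\mu_k\to0$ and
$\varepsilon_k/\mu_k\to0$, we get $A_k\succeq\frac34\mu_kI$.

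Put $s^\circ=-A_k^{-1}\hat g_k$ and
$\pi(t)=(1-t/\mu_k)\prod_{i=1}^d(1-t/a_i)$. This polynomial vanishes at each
$a_i$ and is at most $\varepsilon_k/\mu_k$ in modulus at the other eigenvalues.
Since $\pi(0)=1$, some $s$ in the span of the first $d+1$ Krylov vectors has
\[
\|\hat g_k+A_ks\|=\|\pi(A_k)A_ks^\circ\|\le2\varepsilon_k\|s^\circ\|.
\]
If the enrichment reaches this stage, the minimizer $s_k$ obeys the same bound.
Then
$\|s_k-s^\circ\|\le\frac83\Lambda_k^{-2}\|s^\circ\|\le\frac12\|s^\circ\|$. Its
residual is thus at most $4\varepsilon_k\|s_k\|\le\frac14\mu_k\|s_k\|$, as
required.

Finally, any $s_k$ that satisfies \eqref{eq:monitor} has
$\|s_k-s^\circ\|\le\frac13\|s_k\|$, which gives the last claim.
\end{proof}

We next verify that a nonzero offset dominates both the error of the center and
the step from the center.

\begin{lemma}[Offsets and centers]\label{lem:offset}
Let $p>d$. The following hold for all large $k$.
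\begin{enumerate}
\item If \eqref{eq:length} holds, then
$\|g(z_k+s_k)\|\le2\Lambda_k^{-2}\delta_k^+$.
\item If $\delta_k>0$, then $c\|g_k\|\le\delta_k\le k^C\|g_k\|$ and
$\|s_k\|\le C\Lambda_k^{-2}\delta_k$.
\item If $\delta_k=0$, then $\|s_k\|\le C\|g_k\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The point $z_k+s_k$ is within $\Delta_k$ of $x_k$, and
$g_k+G_k(z_k+s_k-x_k)=\hat g_k+G_ks_k$. By \eqref{eq:taylor} and
\eqref{eq:monitor},
\[
\|g(z_k+s_k)\|\le\tfrac54\mu_k\|s_k\|+C\varepsilon_k\Delta_k
\le2\mu_k\Lambda_k\|g_k\|=2\Lambda_k^{-2}\delta_k^+ .
\]

(2) and (3). If $\delta_k>0$, the previous trial was accepted. So
$z_k=z_{k-1}+s_{k-1}$ and $\delta_k\le\Delta_{k-1}$, and part (1) gives
$\|g(z_k)\|\le C\Lambda_k^{-2}\delta_k$. Expanding $g$ between $z_k$ and $x_k$,
\[
\|g_k-\delta_kGu_k\|\le\|g(z_k)\|+C\delta_k(\|x_k-x^\star\|+\delta_k)
\le C\Lambda_k^{-2}\delta_k .
\]
By Lemma~\ref{lem:probes} with $j=1$, we have $k^{-C}\le\|Gu_k\|\le\|G\|$. This
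proves the two bounds on $\delta_k$.

In either case, let $\bar z$ be a point of $X^\star$ nearest to $z_k$, and put
$e=z_k-\bar z$. The error bound gives
\begin{equation}\label{eq:e}
\|e\|\le C\Lambda_k^{-2}\delta_k\quad\text{if }\delta_k>0,\qquad
\|e\|\le\kappa\|g_k\|\quad\text{if }\delta_k=0 .
\end{equation}
Thus $\|x_k-\bar z\|\le\delta_k+\|e\|\le\Lambda_k\|g_k\|$, and \eqref{eq:taylor}
applies to $x_k$ and $\bar z$. It yields $\hat g_k=G_ke+\zeta$ with
$\|\zeta\|\le C\varepsilon_k(\delta_k+\|e\|)$. Since
$\|A_k^{-1}G_k\|=\|I-\mu_kA_k^{-1}\|\le1$, Lemma~\ref{lem:krylov} gives
\[
\|s_k\|\le\tfrac32\|e\|+C\Lambda_k^{-2}(\delta_k+\|e\|).
\]
Inserting \eqref{eq:e} completes the proof.
\end{proof}

Lemmas~\ref{lem:model}--\ref{lem:offset} use a memory limit $q_{\max}\ge q$,
which is understood in their statements. We now combine them into the main
result. Its two conditions on the parameters always hold for $q_{\max}=n$ and
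$p=n+1$.

\begin{theorem}[Superlinear convergence with dimension-free order]
\label{thm:local}
Let Assumption~\ref{ass:global} hold. Suppose Algorithm~\ref{alg:main} generates
an infinite sequence with an accumulation point $x^\star$ that satisfies
Assumption~\ref{ass:local}, and let $q_{\max}\ge q$ and $p>d$. Then
$x_k\to x^\star$, and the following hold under rule (D), and almost surely under
rule (R).
\begin{enumerate}
\item For all large $k$, the trial point is accepted, at most $d+1$ Krylov
vectors are used, and $x_{k+1}$ is the only new point evaluated.
\item The errors $e_k:=\|x_k-x^\star\|$ satisfy
\begin{equation}\label{eq:recursion}
e_{k+1}\le\Lambda_k^8\,e_k\,e_{k-q}
\end{equation}
for all large $k$, and $e_{k+1}/e_k\to0$.
\item There is $c>0$ such that $e_k\le\exp(-c\,\tau_q^k)$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence is Lemma~\ref{lem:capture}. Let $k$ be large. Then
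$\Delta_k=\Lambda_k\|g_k\|$, and Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:deltaplus}
\delta_k^+=\Lambda_k^7\|g_{k-q}\|\|g_k\|=o(\Lambda_k^{-2}\|g_k\|).
\end{equation}

(1) Lemma~\ref{lem:krylov} gives \eqref{eq:monitor} and the count of Krylov
vectors. By Lemma~\ref{lem:offset}, the left side of \eqref{eq:length} is at
most $k^C\|g_k\|$, so \eqref{eq:length} holds. Part (1) of that lemma then gives
$\|g(x_k^+)\|\le C\delta_k^+=o(\|g_k\|)$. Together with \eqref{eq:PL}, this
proves \eqref{eq:accept}.

All late trials are therefore accepted, and $\delta_k>0$ for all large $k$. By
Lemma~\ref{lem:offset}(2) and \eqref{eq:deltaplus},
\[
x_k-x_{k+1}=\delta_ku_k-s_k-\delta_{k+1}u_{k+1}
=\delta_k\big(u_k+O(\Lambda_k^{-2})\big).
\]
So the choice $x_k'=x_{k+1}$ satisfies \eqref{eq:aligned}, and no additional
evaluation is made.

(2) We have $\delta_{k+1}=o(\delta_k)$, $z_{k+1}=z_k+s_k$ and $z_k\to x^\star$.
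Hence $\|z_k-x^\star\|\le\sum_{j\ge k}\|s_j\|=o(\delta_k)$, so that
$e_k=(1+o(1))\delta_k$. Now \eqref{eq:deltaplus} and $\|g_j\|\le Ce_j$ give
\eqref{eq:recursion}. By \eqref{eq:linear}, $\Lambda_k^8e_{k-q}\to0$.

(3) Put $h_k=-\ln e_k-9\lambda\sqrt k$. By \eqref{eq:linear}, $h_k\to\infty$.
For large $k$, \eqref{eq:recursion} gives
\[
h_{k+1}\ge h_k+h_{k-q}+\lambda\big(\sqrt k+9\sqrt{k-q}-9\sqrt{k+1}\big)
\ge h_k+h_{k-q}.
\]
Choose $c>0$ so that $h_k\ge c\tau_q^k$ at $q+1$ consecutive large indices.
Since $\tau_q^{k+1}=\tau_q^k+\tau_q^{k-q}$, the inequality persists by induction.
\end{proof}

\begin{remark}
With a single block, the hypotheses that the local theorem of \cite{HL} places
on the problem imply Assumption~\ref{ass:local} with $d=n$ and $q=0$.
Theorem~\ref{thm:local} then gives R-order $2$, with no hypothesis on step
lengths, damping or invariance of the subspaces. At zero residual, Q-quadratic
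convergence is already known for LM \cite{YF,MOT}, and we claim no improvement
there. The new case is $q\ge1$, where the example in
Section~\ref{sec:background} shows that uncorrected HSLM can be merely linear.
\end{remark}

\subsection{Optimality of the Order}
A \emph{deterministic method} is any rule that chooses $x_k\in\R^n$ as a
function of the values $r(x_i),J(x_i)$ for $i<k$. Its memory and arithmetic are
unrestricted. We use a resisting oracle in the sense of \cite{NY}. The last $q$
points leave the curvature undetermined on a plane. Changing it there moves the
minimizer, and the change can be shared among residuals that each depend on only
$q$ linear forms.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $n>q\ge1$ and $m=n+(q+1)(q+2)/2$. For every deterministic method there is a
$C^3$ residual $r:\R^n\to\R^m$ with the following properties.
\begin{enumerate}
\item Each $r^{(i)}$ depends on $x$ through at most $q$ linear forms, which are
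the same for all methods. In particular, $\rank\nabla^2r^{(i)}(x)\le q$ for
every $x$.
\item $\frac12I\preceq\nabla^2F\preceq\frac32I$ on $\R^n$.
\item The minimizer satisfies $\|x_k-x^\star\|\ge\exp(-C\tau_q^k)$ for all
$k\ge0$, where $C$ depends only on $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $n=q+1$. Any further coordinates are appended as linear residuals,
and the argument is applied to the first $q+1$ coordinates of the queries. In
this proof, $C$ depends only on $q$, and $\epsilon>0$ is chosen small in terms
of $q$ and these constants.

\emph{Setup.} Let $\mathcal D=\{\mathbf e_i+\mathbf e_j:1\le i\le j\le n\}$,
where the $\mathbf e_i$ are the coordinate vectors, and let
$K=3(|\mathcal D|+1)$. The matrices $aa^\top$, $a\in\mathcal D$, form a basis of
the symmetric matrices. Let $P_a$ be the orthogonal projector onto $a^\perp$. We
construct small functions $\psi_a=\sum_{k\ge0}\phi_{k,a}$ that depend only on
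$P_ax$, and set
\[
r(x)=\Big(x,\ \big(\sqrt{1+2\psi_a(x)}\big)_{a\in\mathcal D}\Big),\qquad
F(x)=\tfrac12|\mathcal D|+\tfrac12\|x\|^2+\sum_a\psi_a(x).
\]
Let $F_k$ be the objective obtained by truncating each series after
$\phi_{k,a}$, and let $\xi_k$ be its minimizer. Thus $\xi_{-1}=0$. For $k<0$ put
$x_k=\mathbf e_1$ and $\omega_k=1$. For $k\ge0$ put
\[
\omega_k=\epsilon2^{-k}\omega_{k-1}\omega_{k-q-1}.
\]
Let $\mathcal A_k$ be the affine hull of $x_{k-q+1},\dots,x_k$, so that
$\dist(\xi_{-1},\mathcal A_{-1})=\omega_{-1}$. For every $k\ge0$ and
$a\in\mathcal D$ we will arrange that
\begin{itemize}
\item[(a)] $\phi_{k,a}$ is smooth, and its derivatives of orders $0$ to $3$ are
bounded by $C\epsilon2^{-k}$;
\item[(b)] $\phi_{k,a}$ and its gradient vanish at $x_0,\dots,x_{k-1}$;
\item[(c)] $\|\xi_k-\xi_{k-1}\|\le(K+1)\omega_k$,
$\ \dist(\xi_k,\mathcal A_k)\ge\omega_k$, and $\|P_a(\xi_k-x_k)\|\ge\omega_k$.
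\end{itemize}
By (a), the square roots are well defined and $\|\nabla^2F_k-I\|\le C\epsilon$.
Since $\omega_k\le\epsilon\omega_{k-1}$, property (c) gives, for small
$\epsilon$ and all stages already built,
\begin{equation}\label{eq:separated}
\|P_a(\xi_j-x_i)\|\ge\omega_i/2\qquad(0\le i\le j).
\end{equation}

\emph{Choice of the displacement.} Suppose the stages before $k$ are built. Let
$x_k$ be the point that the method chooses from the values of the current
truncated residual and its Jacobian at $x_0,\dots,x_{k-1}$. Write
$\xi=\xi_{k-1}$, and let $v$ be $\xi$ minus its projection onto
$\mathcal A_{k-1}$. Then $\|v\|\ge\omega_{k-1}$. Since
$\dim\mathcal A_{k-1}\le n-2$, there is a two-dimensional subspace $\mathcal W$
that contains $v$ and is orthogonal to $\mathcal A_{k-1}$. Let $\Pi$ be the
orthogonal projector onto it.

The points $x_{k-q},\dots,x_{k-1}$ have the same image under $\Pi$, so
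$\Pi\mathcal A_k$ lies in a line. So does $\Pi(x_k+\R a)$ for each $a$. Consider
the disc in $\mathcal W$ of radius $K\omega_k$ about $\Pi\xi$. The strips of
half-width $2\omega_k$ about these lines cover a part of it of area at most
$8(|\mathcal D|+1)K\omega_k^2<\pi K^2\omega_k^2$. Hence there is
$h\in\mathcal W$ with $\|h\|\le K\omega_k$ such that
\begin{equation}\label{eq:target}
\dist(\xi+h,\mathcal A_k)\ge2\omega_k,\qquad
\|P_a(\xi+h-x_k)\|\ge2\omega_k\quad(a\in\mathcal D).
\end{equation}

\emph{Choice of the perturbation.} The symmetric matrix
\[
E=-\frac{hv^\top+vh^\top}{\|v\|^2}+\frac{(h^\top v)\,vv^\top}{\|v\|^4}
\]
satisfies $E=\Pi E\Pi$, $Ev=-h$ and $\|E\|\le3K\omega_k/\|v\|$. Let $R$ be $\Pi$
followed by a rotation of $\mathcal W$ through a right angle. Then $R^\top=-R$
and $RR^\top=\Pi$. Expanding $R^\top ER=\sum_ac_a\,aa^\top$, we obtain
\[
E=\sum_ac_a(Ra)(Ra)^\top,\qquad|c_a|\le C\omega_k/\|v\|.
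\]
The affine function $l_a(x)=(Ra)^\top(x-x_{k-1})$ vanishes on $\mathcal A_{k-1}$.
It depends only on $P_ax$, because $a^\top Ra=0$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and has compact support in
the open unit ball. Put $\rho=\omega_{k-q-1}/2$ and
\[
\phi_{k,a}(x)=\frac{c_a}2\big(l_a(x)^2-\gamma_a\big)\,
\chi\Big(\frac{P_a(x-\xi)}\rho\Big),\qquad
\gamma_a=\begin{cases}l_a(\xi)^2,&|l_a(\xi)|>2\rho,\\0,&\text{otherwise}.
\end{cases}
\]
Its support lies in the cylinder $\|P_a(x-\xi)\|<\rho$. On this cylinder
$|l_a(x)-l_a(\xi)|\le2\rho$, since $\|a\|\le2$.

\emph{Verification of (a)--(c).} On the cylinder, the $j$th derivative of
$l_a^2-\gamma_a$ is bounded by $C(\rho+\|v\|)\rho^{1-j}$ for $0\le j\le3$. Using
$\|v\|\ge\omega_{k-1}$ and $\omega_{k-1}\le2\rho\le1$, the Leibniz rule gives
\[
\|\nabla^j\phi_{k,a}\|
\le C\omega_k\Big(1+\frac\rho{\omega_{k-1}}\Big)\rho^{1-j}
\le C\frac{\omega_k}{\omega_{k-1}}\rho^{2-j}
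\le C\epsilon2^{-k}\rho^{3-j}.
\]
This proves (a).

For $0\le i\le k-q-1$, \eqref{eq:separated} places $x_i$ outside the cylinder.
For $k-q\le i<k$ we have $l_a(x_i)=0$. If $\gamma_a=0$, then $\phi_{k,a}$ and its
gradient vanish at $x_i$. If $\gamma_a\ne0$, then $l_a$ has no zero in the
cylinder, so $x_i$ again lies outside it. This proves (b).

Finally,
\[
\nabla F_k(\xi)=\sum_ac_al_a(\xi)Ra=E(\xi-x_{k-1})=Ev=-h .
\]
Hence $\xi_k-\xi=\bar G^{-1}h$, where $\bar G$ is the average of $\nabla^2F_k$
between $\xi$ and $\xi_k$. It follows that
$\|\xi_k-\xi-h\|\le C\epsilon\omega_k\le\omega_k$. With \eqref{eq:target}, this
proves (c).

\emph{Passage to the limit.} By (a), the series converge in $C^3$, and claims
(1) and (2) hold. By (b), no later stage changes an earlier answer, so the method
applied to $r$ produces exactly the points $x_k$. Uniform convergence of the
gradients and strong convexity give $\xi_k\to x^\star$. Then
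\eqref{eq:separated} gives $\|x_k-x^\star\|\ge\omega_k/2$.

It remains to bound $\omega_k$. Let
$T_k=\max_{j\le k}\tau_q^{-j}\ln(1/\omega_j)$. Since
$\tau_q^{-1}+\tau_q^{-q-1}=1$, the recursion for $\omega_k$ yields
\[
T_k\le T_{k-1}+\tau_q^{-k}\big(\ln(1/\epsilon)+k\ln2\big),\qquad T_{-1}=0 .
\]
So $T_k$ is bounded, which proves (3).
\end{proof}

These problems satisfy Assumptions~\ref{ass:global} and~\ref{ass:local}. With
rule (D), one block per residual and deterministic choices of $V_k$ and $B_k$,
Algorithm~\ref{alg:main} is a deterministic method. When every residual Hessian
has rank at most $q$, with $1\le q<n$, the number of evaluations that suffices
to reach $\|x-x^\star\|\le\epsilon$ is therefore
\[
\frac{\ln\ln(1/\epsilon)}{\ln\tau_q}+O(1)\qquad(\epsilon\to0),
\]
and every deterministic method needs this many on some problem. The $O(1)$ term
in the upper bound depends on the problem and the starting point.

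\section{Application to Neural-Network Training}
The rank $q$ is small in many models. Residuals of the form
$\varphi_i(a_i^\top x)$, as in nonlinear single-index regression, have $q\le1$,
so the order is at least the golden ratio in every dimension. In factorized
completion of a matrix of rank $\varrho$, each residual involves $2\varrho$
parameters, so $q\le2\varrho$. In a neural network, each residual involves all
the weights, and the range of its Hessian varies with $x$. The rank is
nevertheless bounded by the following elementary argument; see \cite{SBH} for
related results on Hessian ranks.

\begin{proposition}[Rank of a residual Hessian]\label{prop:nn}
Consider a fully connected feedforward network with $\nu$ hidden neurons in
total, $C^2$ activation functions and an affine output layer. For any fixed
input, the Hessian of each output with respect to all weights and biases has
rank at most $2\nu$.
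\end{proposition}
\begin{proof}
Let $a(x)\in\R^\nu$ collect the hidden pre-activations. Let $T$ be the kernel of
its Jacobian at $x$, which has codimension at most $\nu$. Along a line $x+tv$
with $v\in T$, the first derivatives of all hidden pre-activations and
activations vanish at $t=0$. For a layer $a^{l}=W^{l}h^{l-1}+b^{l}$,
$h^l=\varphi(a^l)$, the second derivatives at $t=0$ therefore satisfy
\[
\ddot a^{l}=W^l\ddot h^{l-1},\qquad\ddot h^l=\varphi'(a^l)\odot\ddot a^l .
\]
The input is constant, so all these second derivatives vanish, including that of
the output. The quadratic form of the Hessian is thus zero on $T$. By
polarization, the Hessian maps $T$ into $T^\perp$, so its rank is at most
$2\dim T^\perp$.
\end{proof}

The three networks trained on noisy data in \cite{HL} have $n=1021$, $2031$ and
$3921$ parameters. Proposition~\ref{prop:nn} gives $q\le110$, $170$ and $240$,
for any number of samples. Their residuals are analytic, so
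Assumption~\ref{ass:local} holds at every local minimizer where the error bound
holds.

\section{Discussion}
Superlinear convergence of a subspace LM method requires neither a small
residual nor an isolated minimizer. A Jacobian reports on each residual
separately, so $q$ suitably directed steps refresh all the curvature that the
Gauss--Newton matrix omits. The offsets provide such steps without additional
evaluations, and Theorem~\ref{thm:lower} shows that the resulting order cannot be
raised.

The local result is asymptotic. Its order is independent of $n$ and $m$, but its
constants and the start of the fast phase are not. The tolerances were chosen to
keep the proofs short. Rule (D) is badly conditioned and serves to match the
deterministic lower bound, while rule (R) is the natural choice for computation.
We report no numerical experiments.

We count evaluation points rather than arithmetic. With one block per residual,
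the fast phase uses the last $q+1$ Jacobians in the model and one more in the
rank test, and the subspace may need $d+1$ Krylov vectors. It remains open
whether the lower bound extends to randomized methods.

\appendix
\section{Proof of Lemma~\ref{lem:probes}}\label{app:probes}
Write $\Omega_k=[u_{k-j},\dots,u_{k-1}]$.

\emph{Rule (D).} We use the classical fact that linearly independent polynomials
have a nonzero Casoratian. A similar device underlies explicit subspace designs
\cite{GK}. Choose $j$ independent rows of $M(x^\star)$. Their products with
$(1,t,\dots,t^{n-1})^\top$ are independent polynomials $f_1,\dots,f_j$. Consider
\[
D(t)=\det\big[f_i(t-l)\big]_{i,l=1}^j .
\]
Invertible row operations make the $f_i$ monic with distinct degrees $n_i$.
Column operations replace column $l$, up to sign, by the backward difference of
order $l-1$ at $t-1$. As $t\to\infty$, the $(i,l)$ entry is then
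\[
t^{\,n_i-l+1}\big(n_i(n_i-1)\cdots(n_i-l+2)+o(1)\big).
\]
The determinant of these falling factorials is the Vandermonde determinant of
the $n_i$, which is nonzero. So $D$ is a nonzero polynomial, and $|D(k)|\ge c$
for large $k$. After normalization of the columns, a $j\times j$ minor of
$M(x^\star)\Omega_k$ has modulus at least $ck^{-j(n-1)}$. Since this matrix is
bounded, its $j$th singular value is at least $k^{-C}$ for large $k$.

\emph{Rule (R).} Let $M_0$ be a fixed $n\times n$ matrix, and let $U$ contain $j$
leading right singular vectors of $M_0$. Then
$\sigma_j(M_0\Omega_k)\ge\sigma_j(M_0)\,\sigma_j(U^\top\Omega_k)$. The last
factor is at least $j^{-1/2}$ times the least distance from a column of
$U^\top\Omega_k$ to the span of the others. Conditionally on the others, the
distance for the column $U^\top u_i$ is at least $|v^\top u_i|$ for a fixed unit
vector $v$. Since $\Pr(|v^\top u_i|\le t)\le C_nt$, with $C_n$ depending only
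on~$n$,
\[
\Pr\big(\sigma_j(M_0\Omega_k)<k^{-2}\sigma_j(M_0)\big)\le j^{3/2}C_nk^{-2}.
\]
The point $x_{k-j-1}$ is independent of $\Omega_k$, so this bound also holds
with $M_0=M(x_{k-j-1})$. (A run that stops is continued as a constant sequence.)
There are finitely many pairs $(M,j)$. By the Borel--Cantelli lemma, almost
surely
\[
\sigma_j\big(M(x_{k-j-1})\Omega_k\big)\ge k^{-2}\sigma_j\big(M(x_{k-j-1})\big)
\]
for all of them and all large $k$. This event does not refer to $x^\star$. By
Lemma~\ref{lem:capture}, $\|M(x_{k-j-1})-M(x^\star)\|$ decays geometrically. So
$\sigma_j(M(x^\star)\Omega_k)\ge k^{-3}$ for large $k$ whenever
$j\le\rank M(x^\star)$. \qed

\end{document}
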